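# Model Classes for Which the Choice of Scoring Rule Does Not Matter: A Characterization of Proper Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic models are usually fitted by minimizing a proper loss, and under misspecification different proper losses select different fits. Isotonic regression is the classical exception: a single fit is optimal for all of them, so the class always contains its own omnipredictor. We determine every class with this property. For binary labels, a closed class has it if and only if it is defined by order constraints and pointwise bounds. No convexity, smoothness or finiteness is assumed.

The characterization is stable, with constants that do not depend on the domain. If some member is always within $\varepsilon$ of optimal for all normalized proper losses, then under every finitely supported feature distribution the class is within $50\varepsilon^{1/6}$ of an isotonic class. The proof treats the feature distribution as the weights in a sum of sub-losses. Very unequal weights force the class to support noisy union and intersection operations, and an error-correction argument lets these be composed without limit. We also show that two losses already force the exact conclusion when their ratio of curvatures is strictly monotone, and that with three or more labels only histogram binning remains.

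## 1 Introduction

A probability forecast often serves many users, each with different costs for the two kinds of error. Each user's decision problem induces a proper loss. If the model contains the true conditional probability, all users agree on the best member. Otherwise they generally disagree, and the training loss decides whose interests are served (Buja et al., 2005; Patton, 2020).

One exception has been known for fifty years. Barlow and Brunk (1972) showed that isotonic least squares minimizes all Bregman losses at once. Brümmer and du Preez (2013) gave the corresponding statement for binary proper scoring rules. Jordan et al. (2022) extended it to other functionals and showed that it fails for unimodal regression.

Learning theory reached the same issue through *omnipredictors*, which compete with a class under many losses simultaneously (Gopalan et al., 2022). They can be learned efficiently from samples (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025), but the general constructions return predictors outside the class. Hu, Tian and Yang (2025) obtained simpler omnipredictors for single-index models and named *proper* omniprediction, for general losses and comparators, as a goal.

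For which classes is that goal attainable under proper losses? The work above gives one sufficient condition and individual counterexamples. The nearest converses we know concern other questions. Dykstra (1970) characterizes isotonic projections by operator axioms. Kruglyak and Setterqvist (2017) characterize convex sets whose best approximations do not depend on the symmetric norm applied to the residual. We know of no characterization for proper losses, exact or approximate.

Our starting point is an idea of Hu and Kash (2025). They view a constrained fit as the minimizer of a weighted sum of accuracy-rewarding sub-losses, and follow it as the weights change. Raising a weight can only lower its sub-loss, and extreme weights give one sub-loss priority over the others. They fix the model and look for good weights. We run the argument in the opposite direction. The sub-properties are the conditional probabilities at the individual points, the weights are the feature distribution, and varying the weights reveals the shape of the model.

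The results fall into five parts.

1. A closed class always contains a member optimal for all proper losses exactly when it is isotonic with pointwise bounds (Theorem 7.4).
2. The smallest simultaneous regret of a class and its distance from the isotonic classes satisfy $\frac12\operatorname{gap}\le\operatorname{dist}\le 50\operatorname{gap}^{1/6}$, on every domain (Theorem 7.3).
3. This characterizes proper omniprediction from samples. It also gives one positive lower bound on the regret for all fixed fully connected ReLU architectures, whatever their size (Corollaries 7.5 and 7.6).
4. Agreement between just two regular losses forces a class to be isotonic if and only if the ratio of their densities is strictly monotone (Theorem 8.1).
5. With three or more labels, no order constraint survives, and the only such classes are binning classes (Theorem 8.2).

## 2 Preliminaries

### 2.1 Proper losses

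For a loss $\lambda:[0,1]\times\{0,1\}\to\mathbb R$, write $\lambda(t;y)=(1-y)\lambda(t,0)+y\lambda(t,1)$. The loss is *proper* if $t=y$ minimizes $\lambda(t;y)$ for every $y\in[0,1]$.

For a bounded measurable *density* $\omega\ge0$, put
$$\ell_\omega(t,y)=\int_y^t(\theta-y)\,\omega(\theta)\,d\theta .$$
On binary labels this is a proper loss. Its expectation under success probability $y$ is $\ell_\omega(t,y)$ plus a term free of $t$. Replacing $\omega(\theta)d\theta$ by a measure gives essentially all proper losses (Schervish, 1989).

Let $\Omega$ be the set of densities with $0\le\omega\le1$. Their losses are 1-Lipschitz in $t$. When $\omega$ is the indicator of an interval $W$, we speak of the *window loss* of $W$. It vanishes if $t=y$ or if $t$ and $y$ lie weakly on the same side of $W$. The window losses of a partition of $[0,1]$ add up to $(t-y)^2/2$.

### 2.2 Model classes and data

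Let $X$ be any nonempty set. A *class* is a nonempty set $H\subseteq[0,1]^X$ that is closed in the product topology, and hence compact. Taking the closure of a model changes none of the infima below.

A *data set* consists of finitely supported weights $w\ge0$ on $X$, of total mass at most one, and targets $y\in[0,1]^X$. We write
$$L_\omega(h)=\sum_x w(x)\,\ell_\omega(h(x),y(x)),\qquad \|f\|_w=\sum_xw(x)|f(x)| .$$

**Definition 2.1 (Isotonic class).** A class is *isotonic* if, for some preorder $\preceq$ on $X$ and some $\alpha,\beta\in[0,1]^X$, it equals
$$\{g:\ \alpha\le g\le\beta,\ \ g(x)\le g(z)\text{ whenever }x\preceq z\}.$$

We may take $\alpha$ and $\beta$ to be the least and greatest members, which are monotone. The restriction to a finite set $X_0$ is then isotonic too. Indeed, a monotone $g$ on $X_0$ between the bounds extends to $X$ by $z\mapsto\max\big(\{\alpha(z)\}\cup\{g(x):x\in X_0,\ x\preceq z\}\big)$.

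The following fact is classical (Barlow and Brunk, 1972). We include a proof that covers the bounds.

**Lemma 2.2.** In an isotonic class, every data set has a member that is optimal for all proper losses.

*Proof.* Restrict to the support of $w$, and let $\hat g$ be the weighted least-squares fit. For a proper loss $\lambda$, the function $S(t)=\lambda(t,0)-\lambda(t,1)$ is nondecreasing. For any member $g$, put $d=S(g)-S(\hat g)$. Pointwise,
$$\lambda(g;y)-\lambda(\hat g;y)=\lambda(g;\hat g)-\lambda(\hat g;\hat g)+(\hat g-y)d\ \ge\ (\hat g-y)d .$$

The direction $d$ respects every constraint that is tight at $\hat g$. If $x\preceq z$ and $\hat g(x)=\hat g(z)$, then $d(x)\le d(z)$. Also $d\le0$ where $\hat g=\beta$, and $d\ge0$ where $\hat g=\alpha$. So $d$ is a feasible direction, and optimality of $\hat g$ gives $\sum w(\hat g-y)d\ge0$. ∎

## 3 Main problem

We measure how much the choice of loss matters by
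$$\operatorname{gap}(H)=\sup_{w,y}\ \min_{h\in H}\ \sup_{\omega\in\Omega}\Big(L_\omega(h)-\min_{h'\in H}L_\omega(h')\Big).$$
This is the smallest omniprediction error that a single member of $H$ can guarantee when the distribution is known. For a proper loss, the prediction needs no post-processing.

Let $d_w$ be the Hausdorff distance for $\|\cdot\|_w$, and put
$$\operatorname{dist}(H)=\sup_w\ \inf_{I\text{ isotonic}}d_w(H,I).$$
Both suprema are unchanged if $w$ is required to have mass one.

**Problem 1.** Characterize the classes with $\operatorname{gap}(H)=0$. More generally, characterize those with small gap, with bounds that depend neither on the domain nor on the size of the class.

**Remark 1.** Using only the losses in $\Omega$ strengthens our necessity results, because a small gap for any larger family implies a small gap for $\Omega$.

## 4 Examples & observations

The first two examples use two points with weights $(\frac12,\frac12)$, and the windows $[0,\frac12]$ and $[\frac12,1]$.

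**Convexity is not enough.** Let $H=\{(t,1-t):t\in[0,1]\}$ and $y=(1,1)$. By symmetry take $t\ge\frac12$. The regrets on the two windows are $(t^2-\frac14)/4$ and $(1-t)^2/4$. Hence $\operatorname{gap}(H)\ge 9/256$.

**Closure under minima and maxima is not enough.** Let $H=\{h:|h(1)-h(2)|\le\frac12\}$ and $y=(1,0)$. The members $(\frac12,0)$ and $(1,\frac12)$ have zero loss on the lower and upper window, respectively. For any single member the two losses add up to at least $1/32$. Hence $\operatorname{gap}(H)\ge1/64$.

**The gap can be quadratically small.** On one point, $H=\{0,r\}$ has $\operatorname{dist}(H)=r/2$ and $\operatorname{gap}(H)\le r^2/2$. So a general bound $\operatorname{dist}\le C\operatorname{gap}^c$ requires $c\le\frac12$.

**The nearby isotonic class must depend on the weights.** Fix $0<\gamma\le1$. Let $H$ consist of the $h\in[0,1]^{\mathbb N}$ that have at most $j-1$ values above $j^{-\gamma}$, for every $j\ge1$.

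Given $w$, number the points so that $w$ is nonincreasing, and let $b(j)=j^{-\gamma}$. The box $\{0\le g\le b\}$ lies in $H$. For $h\in H$, the $j$th largest value of $\max(h,b)$ is at most $\lceil j/2\rceil^{-\gamma}\le2^\gamma b(j)$. The rearrangement inequality then gives $\|(h-b)_+\|_w\le2^\gamma-1\le\gamma$. Thus $\operatorname{dist}(H)\le\gamma$.

However, no single isotonic class is within $r<\frac12$ of $H$ for all $w$. Its greatest member would be at least $1-r$ everywhere, while the averages of members of $H$ over $n$ points tend uniformly to zero.

We will therefore choose the bounds from the given weights, and then read the order from pairs of points.

## 5 Elementary theoretical framework

From here through Section 7.1, assume that
$$X\text{ is finite},\qquad 0<\delta\le\tfrac1{100},\qquad \operatorname{gap}(H)\le\delta^6. \tag{1}$$
A *fit* of a data set is a member whose regret is at most $\delta^6$ for every $\omega\in\Omega$. By (1), a fit always exists. A *random member* is a finitely supported distribution on $H$.

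The first lemma combines two members by giving one group of points a very small weight. It is a quantitative relative of the necessity of the strong set order in monotone comparative statics (Milgrom and Shannon, 1994).

**Lemma 5.1 (Exchange).** Let $s,c,t\in[0,1]$ satisfy $s+\delta\le c\le t-\delta$, and let $h_1,h_2\in H$.

**(A)** Suppose that $P_1,P_2,N$ are disjoint subsets of $X$ and
$$h_1\ge c\text{ on }P_1,\quad h_1\le s\text{ on }N,\qquad h_2\ge t\text{ on }P_2,\quad h_2\le c\text{ on }N.$$
Then there is a random member $h$ for which the requirements
$$h\ge c-\delta\text{ on }P_1,\qquad h\ge t-\delta\text{ on }P_2,\qquad h\le s+\delta\text{ on }N$$
fail at each individual point with probability at most $4\delta(t-s)$.

**(B)** Suppose that $N_1,N_2,P$ are disjoint subsets of $X$ and
$$h_1\le c\text{ on }N_1,\quad h_1\ge t\text{ on }P,\qquad h_2\le s\text{ on }N_2,\quad h_2\ge c\text{ on }P.$$
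Then the same conclusion holds for the requirements $h\le c+\delta$ on $N_1$, $h\le s+\delta$ on $N_2$, and $h\ge t-\delta$ on $P$.

*Proof.* The class $1-H$ has the same gap as $H$, so (B) follows from (A) by reflection.

For (A), there are only finitely many failure patterns. By the minimax theorem it suffices to find, for each probability $\mu$ on $P_1\cup P_2\cup N$, a member whose failures have $\mu$-mass at most $4\delta(t-s)$.

Put $\kappa=\delta^3/(t-s)\le1$, and let $h$ be a fit of the following data set.

| Points | Weight | Target |
|---|---|---|
| $P_1$ | $\mu$ | $\max(h_2,c)$ |
| $P_2$ | $\kappa\mu$ | $t$ |
| $N$ | $\mu$ | $s$ |

On the window $[c,t]$, the member $h_2$ has zero loss at all these points. So $h$ has loss at most $\delta^6$ on that window.

On the window $[s,c]$, the member $h_1$ has zero loss on $P_1\cup N$, and loss at most $(t-s)^2/2$ at each point of $P_2$. So $h$ has loss at most $\delta^6+\kappa(t-s)^2/2$ on that window.

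A failure in $P_1\cup N$ costs at least $\delta^2/2$ on the lower window. A failure in $P_2$ costs at least $\delta^2/2$ on the upper window. The $\mu$-mass of the failures is therefore at most
$$\frac{2\delta^6+\kappa(t-s)^2}{\delta^2}+\frac{2\delta^6}{\kappa\delta^2}=2\delta^4+3\delta(t-s)\le4\delta(t-s).\qquad∎$$

For fixed weights, this yields approximate least and greatest members.

**Lemma 5.2 (Envelopes).** Let $w$ be a probability. Let $a$ and $b$ be fits for the weights $w$ and the targets $y\equiv0$ and $y\equiv1$, respectively. Then every $h\in H$ satisfies
$$\|(h-b)_+\|_w\le4\delta,\qquad\|(a-h)_+\|_w\le4\delta .$$

*Proof.* By reflection it suffices to treat $b$. Put $u=\max(h,b)$ and fix $\theta\in[3\delta,1]$. Apply Lemma 5.1(A) with $h_1=h$, $h_2=b$, and
$$(s,c,t)=(\theta-2\delta,\theta-\delta,\theta),\quad P_1=\{h\ge\theta\},\quad P_2=\{b\ge\theta\}\setminus P_1,\quad N=\emptyset .$$
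By averaging, some $f\in H$ has $w(f<\theta-2\delta)\le w(u<\theta)+8\delta^2$.

Compare $b$ with $f$ on the window $W=[\theta-3\delta,\theta-2\delta]$. With target $1$, a prediction below $W$ costs $Z=\int_W(1-r)\,dr\ge2\delta^2$. A prediction above $W$ costs nothing, and no prediction costs more than $Z$. Hence
$$Z\,w(b<\theta-3\delta)\le Z\,w(f<\theta-2\delta)+\delta^6,$$
and so $w(u\ge\theta)\le w(b\ge\theta-3\delta)+9\delta^2$. Integrating over $\theta$ gives
$$\sum wu\le\sum wb+3\delta+9\delta^2\le\sum wb+4\delta .$$
Finally, $u-b=(h-b)_+$. ∎

## 6 Extensive analysis for two points

### 6.1 A dichotomy for pairs

Define
$$M(x,z)=\max_{h\in H}\big(h(x)-h(z)\big).$$
Then $M(x,x)=0$, and $M$ satisfies the triangle inequality. The next lemma shows that a small separation of two points can be enlarged to nearly the largest one their ranges allow.

**Lemma 6.1.** Let $a,b\in H$ be arbitrary. If $M(x,z)>2\delta$, then some $h\in H$ has $h(x)\ge b(x)-\delta$ and $h(z)\le a(z)+2\delta$.

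*Proof.* On two points, the failure probabilities in Lemma 5.1 add up to at most $8\delta<1$. So some member meets both requirements.

Take $f\in H$ with $f(x)-f(z)>2\delta$. If $a(z)\le f(z)-\delta$, let $g$ be given by part (A) with
$$h_1=a,\quad h_2=f,\quad P_1=\emptyset,\quad P_2=\{x\},\quad N=\{z\},\quad (s,c,t)=(a(z),f(z),f(x)).$$
Otherwise let $g=f$. In both cases $g(z)\le a(z)+\delta$ and $g(x)-g(z)\ge\delta$.

If $b(x)\ge g(x)+\delta$, let $h$ be given by part (B) with
$$h_1=b,\quad h_2=g,\quad N_1=\emptyset,\quad N_2=\{z\},\quad P=\{x\},\quad (s,c,t)=(g(z),g(x),b(x)).$$
Otherwise let $h=g$. In both cases $h$ is as required. ∎

### 6.2 The induced isotonic class

Fix $a,b\in H$ and put $U=\{x:b(x)-a(x)\ge7\delta\}$. For $x,z\in U$, draw an edge $x\to z$ when $M(x,z)\le2\delta$. Let $\preceq$ be reachability in this graph, and define
$$I(a,b)=\{g:\ g=b\text{ off }U,\ \ a\le g\le\min(1,b+9\delta)\text{ on }U,\ \ g\text{ is monotone for }\preceq\}.$$
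Each edge permits a violation of $2\delta$. The dichotomy prevents these violations from accumulating along a path.

**Lemma 6.2.** For every $h\in H$ there is $g\in I(a,b)$ with
$$|h-g|\le(h-b)_++(a-h)_++9\delta\quad\text{pointwise}.$$
In particular, $I(a,b)$ is nonempty and so is an isotonic class.

*Proof.* Let $f=\min(\max(h,a),b)$, so that $a\le f\le b$ on $U$. The inequalities $f(x)\le f(z)+M(x,z)$ hold, since they hold for $h,a,b$ and are preserved by minima and maxima. We claim that
$$x\preceq z\ \Longrightarrow\ f(x)\le f(z)+9\delta. \tag{2}$$

Take a path from $x$ to $z$, and put $z_0=x$. Given $z_i$, let $z_{i+1}$ be the first later point of the path with $M(z_i,z_{i+1})>2\delta$. Let $z_r$ be the last point selected. Then $M(z_r,z)\le2\delta$, so $f(z_r)\le f(z)+2\delta$. This proves (2) if $r=0$.

For $i<r$, the triangle inequality gives $M(z_i,z_{i+1})\le4\delta$. Lemma 6.1 gives $M(z_i,z_{i+1})\ge b(z_i)-a(z_{i+1})-3\delta$. Since $z_{i+1}\in U$,
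$$b(z_i)\le a(z_{i+1})+7\delta\le b(z_{i+1}).$$
So for $r\ge1$,
$$f(x)\le b(z_0)\le b(z_{r-1})\le a(z_r)+7\delta\le f(z_r)+7\delta\le f(z)+9\delta .$$

Now set $g(z)=\max_{x\preceq z}f(x)$ on $U$, and $g=b$ elsewhere. By (2), $f\le g\le f+9\delta$ on $U$. Hence $g\in I(a,b)$, and the stated bound holds on $U$. Off $U$ we have $b-a<7\delta$, and therefore
$$|h-b|\le(h-b)_++(a-h)_++7\delta. \tag{3}$$
This completes the proof. ∎

## 7 Extensive analysis for arbitrary domains

### 7.1 From pairs to all points

It remains to show that $H$ nearly contains every member of $I(a,b)$. With exact minima and maxima we could pass from pairs to all points as in the lattice form of the Stone–Weierstrass theorem (Stone, 1948). Our operations are inexact, and the number of them grows with $|X|$.

Two kinds of error must be controlled. Each operation loses some margin, which we recover using $a$ and $b$. Each operation also fails at random points, which we repair by von Neumann's (1956) method for computing with unreliable gates.

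**Lemma 7.1.** Let $a,b\in H$ and $\theta\in\mathbb R$. Let $P,N$ be disjoint sets with $b\ge\theta+4\delta$ on $P$ and $a\le\theta-4\delta$ on $N$. Call $h$ *correct* at $x\in P$ if $h(x)\ge\theta+2\delta$, and at $z\in N$ if $h(z)\le\theta-2\delta$.

Suppose that for each $(x,z)\in P\times N$ some member is correct at both points. Then some random member is incorrect at each point of $P\cup N$ with probability at most $224\delta^2$.

*Proof.* If $P$ or $N$ is empty, use $a$ or $b$, respectively. Otherwise $4\delta\le\theta\le1-4\delta$. Put $\eta=56\delta^2$, and note that $\eta<1/162$.

*An OR gate.* Given $h_1,h_2\in H$, let $P_1$ be the points of $P$ where $h_1$ is correct. Let $P_2$ be the other points of $P$ where $h_2$ is correct. Let $N_0$ be the points of $N$ where both are correct.

Apply Lemma 5.1 three times, as in the table, where a number $k$ stands for the level $\theta+k\delta$. The first step uses the sets $P_1,P_2,N_0$. The later steps are applied conditionally on the previous output, to the points that have met all requirements so far. In those steps the lemma's first set ($P_1$ or $N_1$) is empty.

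| Part | Inputs | $(s,c,t)$ | Output on $P_1\cup P_2$ | Output on $N_0$ | Failure probability |
|---|---|---|---|---|---|
| (A) | $h_1,\ h_2$ | $(-2,1,2)$ | $\ge0$ | $\le-1$ | $\le16\delta^2$ |
| (A) | $a$, previous output | $(-4,-1,0)$ | $\ge-1$ | $\le-3$ | $\le16\delta^2$ |
| (B) | $b$, previous output | $(-3,-1,3)$ | $\ge2$ | $\le-2$ | $\le24\delta^2$ |

The final output is correct with probability at least $1-\eta$ at each point of $P$ where either input is correct, and at each point of $N$ where both are. No margin has been lost.

*An AND gate.* Reflection gives a second gate. Its output is correct with probability at least $1-\eta$ at each point of $P$ where both inputs are correct, and at each point of $N$ where either is.

*Restoration.* For $P'\subseteq P$ and $N'\subseteq N$, say that $(P',N')$ is *solved with error $e$* if some random member is incorrect at each point of $P'\cup N'$ with probability at most $e$.

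Suppose $(P',N')$ is solved with error $9\eta$. The OR of two independent copies has error at most $81\eta^2+\eta$ on $P'$ and $19\eta$ on $N'$. The AND of two independent copies of that output has error at most
$$162\eta^2+3\eta\le4\eta\ \text{ on }P',\qquad 361\eta^2+\eta\le4\eta\ \text{ on }N'.$$
So error $9\eta$ can always be reduced to $4\eta$.

*Induction.* Suppose $(P',N')$ and $(P',N'')$ are solved with error $4\eta$. An AND gate solves $(P',N'\cup N'')$ with error $9\eta$, and restoration reduces this to $4\eta$. In the same way, an OR gate merges $(P',N')$ and $(P'',N')$.

Starting from the pairs $(\{x\},\{z\})$, we solve each $(\{x\},N)$ and then $(P,N)$, always with error $4\eta=224\delta^2$. ∎

**Lemma 7.2.** Let $a,b\in H$, let $g\in I(a,b)$, and let $w$ be a probability. Then some $h\in H$ satisfies $\sum_{x\in U}w(x)|h(x)-g(x)|\le33\delta$.

*Proof.* Let $h$ be a fit for the weights $w\mathbf 1_U$ and the targets $g$. For $j\ge0$ put $\theta_j=(4j+2)\delta$. Cover $[0,1]$ by at most $1/\delta$ windows $W_j=[\theta_j-2\delta,\theta_j+2\delta]\cap[0,1]$, and let
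$$P_j=\{x\in U:g(x)\ge\theta_j+13\delta\},\qquad N_j=\{z\in U:g(z)\le\theta_j-4\delta\}.$$
Then $b\ge\theta_j+4\delta$ on $P_j$ and $a\le\theta_j-4\delta$ on $N_j$.

For $x\in P_j$ and $z\in N_j$ we have $g(x)>g(z)$. So there is no edge $x\to z$, which means $M(x,z)>2\delta$. Lemma 6.1 gives a member that is correct at both points. Lemma 7.1 then gives a random member $f_j$ for $(P_j,N_j)$.

Consider the loss of $f_j$ on the window $W_j$. At a point of $P_j\cup N_j$ it vanishes when $f_j$ is correct, so its expectation is at most $224\delta^2|W_j|$. At any other point $x\in U$, all of $W_j$ lies within $15\delta$ of $g(x)$, so the loss is at most $60\delta^2$. Each $x$ is of this second kind for at most five indices $j$.

On each window, the loss of $h$ exceeds the expected loss of $f_j$ by at most $\delta^6$. Summing over the windows gives
$$\tfrac12\sum_{U}w\,(h-g)^2\le224\delta^2+300\delta^2+\delta^5\le525\delta^2 .$$
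The Cauchy–Schwarz inequality finishes the proof, since $\sqrt{1050}<33$. ∎

### 7.2 General theory

We now drop assumption (1) and answer Problem 1.

**Theorem 7.3 (Stable characterization).** For every set $X$ and every class $H\subseteq[0,1]^X$,
$$\tfrac12\operatorname{gap}(H)\ \le\ \operatorname{dist}(H)\ \le\ 50\operatorname{gap}(H)^{1/6}.$$

*Proof.* For the first inequality, fix a data set and an isotonic class $I$ with $d_w(H,I)\le r$. Take the common optimum in $I$ from Lemma 2.2, and a member $h\in H$ within $r$ of it. The losses are 1-Lipschitz, so for all $\omega\in\Omega$,
$$L_\omega(h)\le\min_IL_\omega+r\le\min_HL_\omega+2r .$$

For the second inequality, let $\delta>0$ satisfy $\delta^6\ge\operatorname{gap}(H)$. The class consisting of the constant $\frac12$ shows that $\operatorname{dist}(H)\le\frac12$, so we may assume $\delta\le1/100$.

Fix a finitely supported probability $w$ and restrict $H$ to its support. This does not increase the gap, so (1) holds. Take $a,b$ from Lemma 5.2 and let $I=I(a,b)$.

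By Lemmas 5.2 and 6.2, each $h\in H$ is within $17\delta$ of $I$. Conversely, let $g\in I$, and take $h$ from Lemma 7.2. The points of $U$ contribute at most $33\delta$ to $\|h-g\|_w$. By (3) and Lemma 5.2, the other points contribute at most $15\delta$.

Thus $d_w(H,I)\le48\delta$. Extend $I$ to $X$ by imposing no constraints outside the support of $w$. ∎

**Theorem 7.4 (Exact characterization).** For a class $H$, the following are equivalent.

- **(a)** Every data set has a member of $H$ that is optimal for all proper losses.
- **(b)** $\operatorname{gap}(H)=0$.
- **(c)** $H$ is isotonic.

*Proof.* Lemma 2.2 gives (c)⇒(a), and (a)⇒(b) is immediate.

Assume (b), and let $X_0\subseteq X$ be finite. By Theorem 7.3 with uniform weights, $H|_{X_0}$ is a Hausdorff limit of isotonic classes $I_k$ on $X_0$. Along a subsequence they share one preorder, and their least and greatest members $\alpha_k,\beta_k$ converge to some $\alpha,\beta$.

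Every member of $H|_{X_0}$ is then monotone and lies between $\alpha$ and $\beta$. Conversely, any such function $g$ is the limit of $\min(\max(g,\alpha_k),\beta_k)\in I_k$. So $H|_{X_0}$ is isotonic.

Let $I$ be the isotonic class defined by all bounds and order constraints that are valid on $H$. If $g\in I$, then $g|_{X_0}\in H|_{X_0}$ for every finite $X_0$. Since $H$ is closed, $g\in H$. Hence $H=I$. ∎

### 7.3 Consequences for learning

We use the following theorem of Alon et al. (1997), which builds on Kearns and Schapire (1994). Subject to measurability, a $[0,1]$-valued class is distribution-free learnable under squared loss with binary labels if and only if its fat-shattering dimension is finite at every scale. In that case its covering numbers on $n$ points are $e^{o(n)}$ at each fixed scale, uniformly over the points. In particular, its worst-case Rademacher averages tend to zero.

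Call $H$ *properly omnipredictable* if for every $\varepsilon>0$ there are a sample size and a learner with outputs in $H$ that have the following property. For every distribution on $X\times\{0,1\}$, with probability at least $1-\varepsilon$, the output has excess risk at most $\varepsilon$ for all $\omega\in\Omega$ simultaneously. We take $X$ countable to avoid measurability questions.

**Corollary 7.5.** A class on a countable domain is properly omnipredictable if and only if it is isotonic and its fat-shattering dimension is finite at every scale.

*Proof.* Running a learner on finitely supported distributions shows that the gap is zero, so $H$ is isotonic. The case $\omega\equiv1$ gives finiteness of the dimensions.

Conversely, the losses $\{\ell_\omega:\omega\in\Omega\}$ are uniformly bounded and 1-Lipschitz, hence totally bounded in the uniform norm. Together with the covering bound for $H$, this makes empirical risks converge uniformly over $H\times\Omega$, at a distribution-free rate. The learner returns the common empirical optimum of Lemma 2.2. ∎

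Because our bounds do not depend on $|X|$, they also show that enlarging a standard model does not make its gap tend to zero.

**Corollary 7.6.** Let $X$ be infinite. Suppose that $H$ contains the constants $0$ and $1$, and that for all distinct $x,z$ some $h\in H$ has $h(x)-h(z)\ge\frac12$. If the fat-shattering dimension of $H$ is finite at every scale, then $\operatorname{gap}(H)>10^{-12}$.

*Proof.* Otherwise (1) holds with $\delta=1/100$ on any $n$ distinct points. With $a=0$ and $b=1$, the set $U$ contains all of them and there are no edges between distinct points. So $I(a,b)=[0,1]^n$.

For signs $\sigma\in\{\pm1\}^n$, apply Lemma 7.2 with uniform weights and $g=(1+\sigma)/2$. It gives $h\in H$ with
$$\frac1n\sum_i\sigma_i\Big(h(x_i)-\frac12\Big)\ge\frac12-0.33 .$$
The Rademacher averages therefore do not tend to zero, a contradiction. ∎

The corollary applies to the closure of logistic regression with an intercept on $\mathbb R^d$. It also applies to the closure of any fixed fully connected ReLU architecture with biases and a sigmoid output, since such architectures have finite pseudo-dimension (Bartlett et al., 2019). We have not optimized the constant. Its significance is that it does not depend on dimension, width or depth.

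## 8 Extensive analysis for fewer losses and more labels

Theorem 7.4 assumes agreement among infinitely many losses. Two suitable ones are enough.

**Theorem 8.1.** Let $\omega_1,\omega_2$ be continuous and positive on $[0,1]$.

- **(a)** If $\omega_2/\omega_1$ is strictly monotone, then a class is isotonic if and only if $L_{\omega_1}$ and $L_{\omega_2}$ have a common minimizer in it for every data set.
- **(b)** Otherwise, some class that is not isotonic has a common minimizer for every data set.

*Sketch of proof.* If two members tie, slightly lowering one weight makes the two losses break the tie differently. So the minimizer is unique, and a fixed-point argument makes it locally Lipschitz in the targets. Symmetry of two Hessians then shows that points interact only when their fitted values coincide, which makes the minimizer optimal for every density. Appendix A gives the complete proof.

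**Remark 2.** Changing a density outside an interval containing all values of $H$ does not change the minimizers. So (a) applies to the Brier and logarithmic losses for classes with values in $[\gamma,\frac12]$, where $\gamma>0$.

Now let $\Delta$ be the probability simplex on $K$ labels. A class is a nonempty closed subset of $\Delta^X$, and targets lie in $\Delta$. A *binning class* prescribes the values on some subset of $X$, partitions the remaining points into cells, and allows one arbitrary value in $\Delta$ for each cell.

**Theorem 8.2.** Let $K\ge3$. Every data set has a member of $H$ that is optimal for all real-valued proper losses if and only if $H$ is a binning class.

*Sketch of proof.* Each linear projection of $H$ must be isotonic. A one-sided order constraint for an open set of projections would force the same fit both to pool two points and to leave them unpooled. Appendix B gives the complete proof.

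## 9 Conclusions

For binary labels, isotonic classes with pointwise bounds are the only closed classes in which one fit always serves all proper losses. They are therefore the only candidates for proper omniprediction under these losses. The statement survives approximation with constants independent of the domain, and its exact form already follows from two suitable losses. With more labels, only binning remains.

The main tool is the freedom to choose the weights. Unequal weights give the exchange lemma. Because the lemma holds for all weights, the minimax theorem turns its average guarantee into a guarantee at each point, and this is what makes error correction possible.

## 10 Discussion

Three questions remain. First, the best exponent in Theorem 7.3 lies between $1/6$ and $1/2$, and we have not determined it. Second, on the full unit interval the Brier and logarithmic losses share the symmetry $t\mapsto1-t$. They therefore agree on additional classes, such as all subsets of $\{r,1-r\}^X$, and we have not classified these. Third, we compare the output with the same class under every loss. The single-index problem of Hu, Tian and Yang (2025) lets the comparator's link change with the loss, and our theorems do not decide that variant.

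## A Proof for two losses

For a density $\omega$, put $S_\omega(t)=\int_0^t\omega$ and $C_\omega(t)=\int_0^t\theta\,\omega(\theta)\,d\theta$. A subscript $j$ stands for $\omega_j$. Let $\rho=\omega_2/\omega_1$. For $u<v$, define
$$\tau_j(u,v)=\frac{C_j(v)-C_j(u)}{S_j(v)-S_j(u)}\in(u,v),$$
so that
$$\ell_j(v,y)-\ell_j(u,y)=(\tau_j-y)\big(S_j(v)-S_j(u)\big). \tag{4}$$

### A.1 Proof of Theorem 8.1(a)

One direction is Lemma 2.2. For the other, by Theorem 7.4 it suffices to show that the gap is zero, so we may take $X$ finite. Scaling the weights does not change minimizers, so we allow any total mass.

Encode a data set as $p=(w,m)$ with $m=wy$, and let $D=\{p:0<m_x<w_x\text{ for all }x\}$. Up to a term free of $h$, the risk is
$$F_\omega(h;p)=\sum_x\big(w_xC_\omega(h_x)-m_xS_\omega(h_x)\big),$$
which is linear in $p$. For $h\in[0,1]^X$, let $q(h)=(\mathbf 1,h)$ be the data set that $h$ fits exactly. If $k>0$ is a lower bound for both densities, then
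$$F_j(h';q(h))-F_j(h;q(h))\ge\tfrac k2\|h'-h\|_2^2. \tag{5}$$

**Step 1: the two losses have the same minimizers.** Let $h$ minimize $F_1(\cdot;p)$. By (5), it is the unique minimizer at $p+rq(h)$ for $r>0$. By hypothesis it then minimizes $F_2$ there. Letting $r\downarrow0$ shows that it minimizes $F_2(\cdot;p)$. The argument is symmetric in the two losses.

**Step 2: the minimizer is unique for $p\in D$.** Let $Q$ be the compact set of minimizers. Suppose that at some $x$ its values have minimum $u$ and maximum $v>u$.

Under the probability on $[u,v]$ proportional to $\omega_1$, we have $\tau_2-\tau_1=\operatorname{Cov}(\theta,\rho(\theta))/\mathbb E\rho$. This is nonzero because $\rho$ is strictly monotone. Choose $\tau$ strictly between $\tau_1$ and $\tau_2$.

Subtract from $p$ a small weight $r$ at $x$ with target $\tau$. The result lies in $D$. Let $h^r$ be a common minimizer for it. For $h\in Q$ and $j=1,2$,
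$$F_j(h^r;p)-r\ell_j(h^r_x,\tau)\le F_j(h;p)-r\ell_j(h_x,\tau).$$
Since $F_j(h^r;p)\ge F_j(h;p)$, we get $\ell_j(h^r_x,\tau)\ge\ell_j(h_x,\tau)$. This is the weight-monotonicity argument of Hu and Kash (2025).

A limit point of $h^r$ as $r\downarrow0$ lies in $Q$ and maximizes $\ell_j(h_x,\tau)$ over $Q$ for both $j$. Each $\ell_j(\cdot,\tau)$ strictly decreases up to $\tau$ and then strictly increases. By (4), its maximum on $[u,v]$ is attained only at $u$ for one loss and only at $v$ for the other. This is a contradiction.

Write $\pi(p)$ for the unique minimizer. By compactness of $H$, the map $\pi$ is continuous on $D$.

**Step 3: the minimizer is locally Lipschitz in the targets.** We adapt a classical fixed-point argument from the theory of Chebyshev sets. Fix $w>0$, let $y\in[\gamma,1-\gamma]^X$, and choose $0<r<\gamma\min_xw_x$. Then $p-rq(h)\in D$ for every $h\in[0,1]^X$.

By Brouwer's theorem, the map $h\mapsto\pi(p-rq(h))$ of the cube has a fixed point $h$. Adding $rq(h)$ back and using (5) gives
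$$F_1(h';p)-F_1(h;p)\ge\tfrac{rk}2\|h'-h\|_2^2\qquad\text{for all }h'\in H.$$
In particular, $h=\pi(p)$. Add this inequality to the one for another target $y'\in[\gamma,1-\gamma]^X$ with minimizer $h'$. The result is
$$rk\|h-h'\|_2^2\le\sum_xw_x(y_x-y'_x)\big(S_1(h_x)-S_1(h'_x)\big).$$
Since $S_1$ is Lipschitz, the claim follows. From now on $w$ is fixed, and we write $\pi(y)$ for $y\in(0,1)^X$.

**Step 4: the minimizer is optimal for every density.** For continuous $\omega\ge0$, put $G_\omega(y)=-F_\omega(\pi(y);(w,wy))$. This function is locally Lipschitz. By Rademacher's theorem and the chain rule, almost everywhere
$$\partial_zG_\omega=w_zS_\omega(\pi_z)+\sum_xw_x(y_x-\pi_x)\,\omega(\pi_x)\,\partial_z\pi_x. \tag{6}$$

For $j=1,2$, the function $G_j$ is a maximum of affine functions with a unique maximizer. So it is convex, with gradient $wS_j(\pi)$. Consequently the sum in (6) vanishes for $\omega_1$, and both Hessians are symmetric and positive semidefinite almost everywhere.

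The Hessian of $G_1$ has entries $A_{xz}=w_x\omega_1(\pi_x)\partial_z\pi_x$. That of $G_2$ has entries $\rho(\pi_x)A_{xz}$. Both are symmetric and $\rho$ is injective, so
$$A_{xz}=0\quad\text{unless}\quad\pi_x=\pi_z. \tag{7}$$

Put $\varphi=\omega/\omega_1$. By (7), the sum in (6) is $\varphi(\pi_z)$ times the corresponding sum for $\omega_1$, so it vanishes. Hence $\nabla G_\omega=wS_\omega(\pi)$ almost everywhere, and therefore everywhere by continuity. This gradient is locally Lipschitz, with Jacobian
$$\varphi(\pi_x)A_{xz}=\sqrt{\varphi(\pi_x)}\,A_{xz}\sqrt{\varphi(\pi_z)},$$
which is positive semidefinite. Thus $G_\omega$ is convex. Its tangent inequality at $y'$ reads
$$F_\omega(\pi(y);(w,wy))\le F_\omega(\pi(y');(w,wy)).$$

Let $y'$ tend to any $h\in H$. The $\omega_1$-loss of $\pi(y')$ against the targets $y'$ is at most that of $h$, which tends to zero. So $\pi(y')\to h$. It follows that $\pi(y)$ minimizes $L_\omega$ over $H$.

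Approximation in $L^1[0,1]$ extends this to all $\omega\in\Omega$. Compactness of $H$ extends it to data sets with zero weights or with targets in $\{0,1\}$. Hence the gap is zero. ∎

### A.2 Proof of Theorem 8.1(b)

Let $\Phi=S_2\circ S_1^{-1}$, whose derivative is $\rho\circ S_1^{-1}$. Since $\rho$ is not strictly monotone, $\Phi$ is neither strictly convex nor strictly concave.

It follows that $\Phi$ lies weakly above its chord on some nondegenerate interval. Indeed, if it exceeds a chord somewhere, take a maximal interval on which it does. Otherwise it is convex but not strictly convex, so it is affine on an interval. Likewise, $\Phi$ lies weakly below its chord on some interval.

Integration by parts gives
$$\tau_j(u,v)=v-\int_u^v\frac{S_j(\theta)-S_j(u)}{S_j(v)-S_j(u)}\,d\theta .$$
So $\tau_2-\tau_1$ takes both a nonpositive and a nonnegative value. It is continuous on the connected set $\{u<v\}$, and therefore vanishes at some $(u,v)$.

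By (4), the two losses rank the constant functions $u$ and $v$ identically on every data set. The class consisting of these two functions is not convex, so it is not isotonic. ∎

## B Proof for three or more labels

We prove Theorem 8.2. In a binning class, the weighted average of the targets in each cell is optimal for every proper loss.

For necessity, first let $X$ be finite. Write $\hat h$ for a common optimum of a given data set. The hypothesis passes to restrictions of $H$, since weights may be zero.

**Step 1: projections are isotonic.** Let $v\in\mathbb R^K$ have smallest coordinate $0$ and largest coordinate $1$. The loss that charges $\ell_\omega(v\cdot t,v_i)$ for prediction $t\in\Delta$ and label $i$ is proper. Every scalar target in $[0,1]$ equals $v\cdot y$ for some $y\in\Delta$.

So the scalar class $v\cdot H$ has gap zero, and it is isotonic by Theorem 7.4. Moreover, $v\cdot\hat h$ is its least-squares fit to $v\cdot y$. After affine rescaling, both statements hold for every nonconstant $v$.

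**Step 2: each point is fixed or free.** Let $H_x=\{h(x):h\in H\}$. Suppose that $H_x\ne\Delta$ and that it contains two distinct values $t,t'$. Since $H_x$ is closed and $\dim\Delta\ge2$, there is $y\in\Delta\setminus H_x$ off the line through $t$ and $t'$.

Put all the weight on $x$, with target $y$. For every $v$, the number $v\cdot\hat h(x)$ is the point of the interval $v\cdot H_x$ nearest to $v\cdot y$. It therefore lies between $v\cdot y$ and $v\cdot t$. By separation, $\hat h(x)$ lies on the segment $[y,t]$. It lies on $[y,t']$ for the same reason. So $\hat h(x)=y\notin H_x$, a contradiction.

Thus each $H_x$ is a single point or all of $\Delta$. Discard the points of the first kind. Write $x\sim z$ if $h(x)=h(z)$ for all $h\in H$, and put
$$V_{xz}=\{v:\ v\cdot h(x)\le v\cdot h(z)\text{ for all }h\in H\}.$$
By Step 1, $v\cdot H$ consists of all functions $g$ into $[\min_iv_i,\max_iv_i]$ that satisfy $g(x)\le g(z)$ whenever $v\in V_{xz}$.

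**Step 3: if $x\not\sim z$, the closed set $V_{xz}$ has empty interior.** Suppose otherwise. The set $V_{xz}\cap V_{zx}$ is a proper subspace containing the constant vectors. So some open ball lies in $V_{xz}\setminus V_{zx}$. Let $v_0$ be its center.

Since $K\ge3$, there are distinct $y_x,y_z\in\Delta$ with $v_0\cdot(y_x-y_z)=0$. Use these targets, with equal weights on $x$ and $z$.

On the open half of the ball where $v\cdot(y_x-y_z)<0$, the projected targets are feasible. There $v\cdot\hat h(x)=v\cdot y_x$, which forces $\hat h(x)=y_x$. On the other open half, least squares pools the two points, which forces $\hat h(x)=(y_x+y_z)/2$. This is a contradiction.

**Step 4: conclusion.** By Step 3, an open dense set of vectors $v$ avoids every $V_{xz}$ with $x\not\sim z$. Let $y$ be constant on the equivalence classes, and use positive weights. For all these $v$ we have $v\cdot y\in v\cdot H$, so $v\cdot\hat h=v\cdot y$. Hence $y=\hat h\in H$, and $H$ is a binning class.

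For infinite $X$, the fixed points and the relation $\sim$ are defined in the same way and agree with those of every finite restriction. Since $H$ is closed, it equals the binning class that they define. ∎
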